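# Optimal Triggering Rates of Fixed, Relative and Switched Thresholds for Consensus Tracking under Unmatched Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a threshold-triggered follower must update its input to track a leader with accuracy $\varepsilon$. The followers are strict-feedback systems of order $n\ge2$, with at most linear growth in the unmeasured states and bounded perturbations in every channel. The trigger monitors a continuous command. Its threshold is independent of $\varepsilon$ and equals $\Delta|u|+m$ for large inputs $u$. We prove that, as $\varepsilon\to0$, the least worst-case number of updates per unit time has order $\varepsilon^{-n}$ for $\Delta=0$, order $\varepsilon^{-1}\ln(1/\varepsilon)$ for $0<\Delta\le1$, and order $\varepsilon^{-1}$ for $1<\Delta<2$. For $\Delta\ge2$, accurate tracking with bounded inputs is impossible. No zero-order-hold scheme improves on the order $\varepsilon^{-1}$, so the optimal slopes lie outside the customary range $\Delta<1$. On any directed graph rooted at the leader, the three rates are attained by a distributed output-feedback controller that uses neither the nonlinearities nor the perturbation bound. For $n=2$ and $0<\Delta<1$, we also obtain the exact leading constant over all causal controllers.

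## I. Introduction

Event-triggered control saves resources by updating the input only when a condition is violated [1], [2]. For uncertain nonlinear systems, a widely used condition compares the commanded input with the input held by the actuator. Xing et al. [3] proposed three thresholds for this difference: a fixed one, a relative one $\Delta|u|+m$ with $0<\Delta<1$, and one that switches between the two. Each update can then be sent as one bit [4].

Wang, Gao, Rikos, Pang and Ji [5] studied such strategies for multi-agent systems (MASs) with unmeasured states and bounded perturbations in every channel. They posed the problem of comparing the strategies by update frequency. In their simulation the fixed threshold triggers most often and the relative threshold least often. A simulation, however, compares particular controllers. It does not show what each threshold must cost at a given accuracy. The need to weigh trigger counts against accuracy is also stressed in [6], where the comparison is again numerical.

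Existing theory gives sufficient sampling rates for prescribed accuracy [7], a positive inter-event time for first-order funnel control with a fixed threshold [8], and conditions for event separation under disturbances [9]. Necessary transmission rates are known for the stabilization of linear systems [10]. The event count of a fixed threshold on a given signal is governed by the variation of that signal [11]. To our knowledge, no earlier work gives matching lower and upper bounds, over all controllers, for the strategies of [3], [5].

We give such bounds for the systems and thresholds of Section II. The contributions are as follows.

- We determine the optimal worst-case triggering rate up to constant factors, jointly in the accuracy $\varepsilon$ and the perturbation bound $D$ (Table I). The lower bounds hold for every plant in the class, even if the controller knows the future.
- We attain these rates with a distributed adaptive output-feedback controller. Its guarantee applies to every inter-event time, including those of the transient.
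- For second-order followers and $0<\Delta<1$, we compute the leading constant by solving a differential game. The controller attaining it uses the state, the leader's signal and part of the model.

**Table I.** Optimal updates per unit time, up to constant factors, for $D\ge1$ and small $D\varepsilon$.

| Slope at large inputs | Strategies | Rate |
|---|---|---|
| $\Delta=0$ | fixed; switched as in [3] | $D^{n+1}/\varepsilon^{n}$ |
| $0<\Delta\le1$ | relative; switched as in [5] | $(D/\varepsilon)\ln(D/\varepsilon)$ |
| $1<\Delta<2$ | proposed here | $D/\varepsilon$ |
| $\Delta\ge2$ | | infeasible |

The mechanism is the following. An unmatched perturbation forces the input to alternate between values of order $\pm D^n/\varepsilon^{n-1}$ at a rate of order $D/\varepsilon$. The threshold decides how many events each alternation takes.

Section II formulates the problem, and Section III designs the controller. Section IV proves optimality and computes the constant. Section V gives an example, and Section VI concludes.

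## II. Preliminaries and Problem Formulation

### A. System Model

There are $N$ followers and a leader with output $y_r$. As in [5], follower $i$ obeys

$$\dot x_{i,k}=x_{i,k+1}+f_{i,k}(x_{i,1},\dots,x_{i,k})+\xi_{i,k},\qquad k=1,\dots,n, \tag{1}$$

with input $u_i=x_{i,n+1}$, output $y_i=x_{i,1}$ and $n\ge2$. We omit $i$ when only one follower is involved.

### B. Threshold Strategies

The controller generates a continuous command $w$. Starting from $t_0=0$, the actuator applies

$$u(t)=w(t_j)\ \text{ on }[t_j,t_{j+1}),\qquad t_{j+1}=\inf\{t>t_j:\ |w(t)-w(t_j)|\ge\theta(|w(t_j)|)\}. \tag{2}$$

The threshold satisfies

$$\theta(r)=\Delta r+m\quad\text{for }r\ge G, \tag{3}$$

where $\Delta\ge0$, $m>0$ and $G\ge0$. On $[0,G]$ it is any function lying between two positive constants. This covers the fixed and relative thresholds. It also covers the switched threshold of [3], which is fixed for large inputs, and that of [5], which is relative for large inputs.

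Continuity of $w$ also underlies the exclusion of Zeno behavior in [3], [5], [8]. It implies that events do not accumulate and that each event changes the input by one *step* $r\mapsto r\pm\theta(|r|)$. A *walk* is a finite sequence of steps. Any walk can be executed at any prescribed increasing times: it suffices to let $w$ interpolate its values linearly.

A *reversal at level $U$* is a walk from a value $\ge U$ to a value $\le-U$, or conversely. To count its steps, define

$$\ell(U)=\begin{cases}U,&\Delta=0,\\ \ln U,&0<\Delta\le1,\\ 1,&1<\Delta<2,\end{cases}\qquad\quad \kappa(\Delta)=\frac1{\ln(1+\Delta)}+\frac1{|\ln(1-\Delta)|}\quad(0<\Delta<1).$$

### C. Directed Graph

The weight $a_{ij}\ge0$ is positive when follower $i$ observes follower $j$. The weight $b_i\ge0$ is positive when it observes the leader. In the distributed design, follower $i$ measures only $y_i$ and

$$z_i=\sum_{j=1}^Na_{ij}(y_i-y_j)+b_i(y_i-y_r).$$

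Thus $z=H(y-y_r\mathbf 1)$, where $H$ is the graph Laplacian plus $\operatorname{diag}(b_i)$.

### D. Problem Formulation

**Lemma 1.** Let $0\le\Delta<2$. There are positive constants $c,C,B,U_*$, depending only on $\theta$, such that the following statements and their mirror images hold for $U\ge U_*$.

(a) A reversal at level $U$ has at least $c\,\ell(U)$ steps. If $0<\Delta<1$, it has at least $\kappa(\Delta)\ln U-C$ steps.

(b) If $\Delta\le1$, a monotone walk in $[-U,U]$ has at most $C\ell(U)$ steps. If $0<\Delta<1$, it has at most $\kappa(\Delta)\ln U+C$ steps.

(c) If $1<\Delta<2$ and $U_*\le U'\le U$, an increasing walk in $[-U,U]$ that starts at or below $-U'$ has at most $C+\log_2(U/U')$ steps.

(d) An increasing walk that starts in $[-BU,BU]$ and stops at its first value $\ge2U$ stays in $[-BU,BU]$.

*Proof.* For $\Delta=0$, the step lengths lie between two positive constants, which gives (a) and (b). For $\Delta>0$ and $|r|\ge G$, a step away from zero multiplies $|r|+m/\Delta$ by $1+\Delta$.

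Let $0<\Delta<1$ and $J=\{|r|\le\max(G,m/(1-\Delta))\}$. Outside $J$, a step towards zero preserves the sign and multiplies $|r|+m/\Delta$ by $1-\Delta$. A reversal must therefore visit $J$. It takes at least $\ln U/|\ln(1-\Delta)|-C$ steps before the first visit and at least $\ln U/\ln(1+\Delta)-C$ after the last. A monotone walk in $[-U,U]$ exceeds these two counts by at most a constant, and it makes boundedly many steps in $J$.

For $\Delta=1$, a step towards zero from $|r|\ge G$ lands at $\pm m$. The same argument applies with $J=\{|r|\le\max(G,m)\}$ and a descent of one step.

For $1<\Delta<2$, part (a) is trivial. In (c), the first step lands above $(\Delta-1)U'\ge G$, and each further step at least doubles the value.

For (d), put $\bar\Delta=\max(\Delta,1)$ and $B=\max(7,1/(2-\bar\Delta))$. Take $U_*$ so large that $\theta(r)\le\bar\Delta r+U_*$ for all $r\ge0$. If the last step starts in $[0,2U)$, it ends below $7U$. If it starts in $[-BU,0)$, it ends at or below $(\bar\Delta-1)BU+U\le BU$. ∎

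**Assumption 1.** Each $f_{i,k}$ is locally Lipschitz. For every $R$ there is $F$ such that $|f_{i,k}|\le F(1+|x_{i,2}|+\dots+|x_{i,k}|)$ whenever $|x_{i,1}|\le R$.

**Assumption 2.** The perturbations are measurable and $|\xi_{i,k}|\le D$, where $D\ge1$. The signals $y_r,\dot y_r,\ddot y_r$ are bounded.

**Assumption 3.** Every follower is reachable from the leader.

Assumption 1 allows arbitrary growth in the output. Under Assumption 3, $H$ is a nonsingular M-matrix, so $H^{-1}$ has nonnegative entries [12].

Fix one follower, its initial state and the leader. A *causal controller* is a map $\xi\mapsto w\in C[0,\infty)$ such that $w$ on $[0,t]$ depends only on $\xi$ almost everywhere on $[0,t]$. It may thus use the model, the full state and the whole leader trajectory. It is *admissible* if, for every perturbation bounded by $D$, the state and input are bounded on $[0,\infty)$ and $|y-y_r|\le\varepsilon$ after a finite time. Define

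$$\nu(u)=\limsup_{T\to\infty}\frac{\#\{j:t_j\le T\}}T,\qquad \nu^*(\varepsilon,D)=\inf_{\text{admissible}}\ \sup_{\xi}\ \nu(u).$$

A distributed scheme becomes a causal controller for one follower once the other followers' perturbations are fixed. Hence $\nu^*$ is a lower bound for all distributed schemes.

**Problem 1.** For each threshold (3), (i) design a distributed output-feedback controller with accuracy $\varepsilon$ and as few events as possible, and (ii) determine $\nu^*(\varepsilon,D)$.

The answer is expressed through

$$\Psi(\varepsilon,D)=\frac D\varepsilon\,\ell\Big(\frac{D^n}{\varepsilon^{n-1}}\Big).$$

## III. Event-Triggered Controller Design

Let $0\le\Delta<2$. The designs in [3], [5] treat the relative triggering error as an uncertain input gain, whose sign is guaranteed only for $\Delta<1$. We instead prescribe the average of the input over short periods, as in pulse-width modulation. The observer and the gain adaptation follow ideas from high-gain $\lambda$-tracking [13].

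The design uses constants $M>\sup|\dot y_r|$ and $\Gamma\ge1+\|H^{-1}\|_\infty(1+\|H\|_\infty)$. Put $\delta=\varepsilon/\Gamma$.

*Step 1 (local reference).* With $\operatorname{sat}$ denoting saturation at $\pm1$, let

$$\dot{\hat y}_i=-M\operatorname{sat}(z_i/\delta),\qquad \hat y_i(0)=y_i(0). \tag{4}$$

*Step 2 (observer and gain).* Let $A$ be the $n\times n$ upper shift matrix, and let $e_k$ denote the unit vectors. Choose a row $K$ and a column $q$ such that $A+e_nK$ and $A-qe_1^T$ are Hurwitz. A small constant $h\in(0,1)$, depending only on $n,K,q,\theta$, is fixed in the proof below.

Each follower has its own ticks $\tau_0=0$, $\tau_{j+1}=\tau_j+h/L_j$, and uses the gain $L=L_j$ on $[\tau_j,\tau_{j+1})$. With $\eta_1=L(y-\hat y)$, its observer is

$$\dot{\hat\eta}=L\big[A\hat\eta+e_nL^{1-n}u+q(\eta_1-\hat\eta_1)\big],\qquad\hat\eta(0)=0. \tag{5}$$

Set $\Lambda_0=1$ and $L_0=1/\delta$. For $j\ge1$, set

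$$\Lambda_j=\sup_{[0,\tau_j)}\max\{1,|\eta_1|,|K\hat\eta|\},\qquad L_j=\begin{cases}(1+h^2)L_{j-1},&\Lambda_j>\delta L_{j-1},\\ L_{j-1},&\text{otherwise.}\end{cases} \tag{6}$$

*Step 3 (command).* Put $U_j=\Lambda_jL_j^{n-1}$ and $\bar u_j=L_j^{n-1}K\hat\eta(\tau_j)$. Then $|\bar u_j|\le U_j$. The sequence $U_j$ is nondecreasing, and $U_0\ge U_*$ for small $\varepsilon$.

In period $j$, the input walks up from its previous value until it is at least $2U_j$. It then walks down until it is at most $-2U_j$. For $j=0$, the previous value is taken to be $-2U_0$. By Lemma 1(d) and induction, $|u|\le BU_j$.

Let $Q_j$ be the number of steps in the period. Give each of the $Q_j$ new values the fraction $1/((B+2)Q_j)$ of the period. Divide the remaining time between the top value and the final value so that the mean of $u$ over the period is $\bar u_j$. This is possible because the mean required over the remaining time has modulus at most

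$$\Big(1+\frac B{B+2}\Big)\frac{B+2}{B+1}\,U_j=2U_j.$$

The first step occurs at $\tau_j$, and $w$ is the linear interpolant of the scheduled values. The next period always begins with an upward step at the known time $\tau_{j+1}$. Hence $w$ is continuous, is determined on $[\tau_j,\tau_{j+1}]$ at time $\tau_j$, and makes (2) produce exactly this schedule.

**Theorem 1.** Let Assumptions 1–3 hold, let $0\le\Delta<2$, and fix a bounded set of initial states. There are $C,\varepsilon_0>0$, independent of $\varepsilon$, $D$ and $\xi$, such that for $D\varepsilon\le\varepsilon_0$ the controller of Steps 1–3 has the following properties.

(i) All states are bounded on $[0,\infty)$, and $|u_i|\le CD^n/\varepsilon^{n-1}$.

(ii) After a finite time, $|y_i-y_r|\le\varepsilon$ for all $i$.

(iii) Every inter-event time is at least $1/(C\Psi(\varepsilon,D))$.

*Proof.* **Network estimate.** The vector $p=H^{-1}\mathbf 1$ is positive, and $\max_i p_i=\|H^{-1}\|_\infty$. Let $W=\max_i|\hat y_i-y_r|/p_i$. Suppose that $i$ attains the maximum and $\hat y_i>y_r$. The off-diagonal entries of $H$ are nonpositive, so

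$$[H(\hat y-y_r\mathbf 1)]_i\ge W[Hp]_i=W.$$

The opposite sign is symmetric. By (4), the upper right derivative of $W$ therefore satisfies, for any $\rho\ge0$,

$$\max_i|y_i-\hat y_i|\le\rho,\quad W\ge\|H\|_\infty\rho+\delta\quad\Longrightarrow\quad \dot W\le-\frac{M-\sup|\dot y_r|}{\max_ip_i}<0. \tag{7}$$

Consider the maximal interval on which the solution exists and $\max_i|y_i-\hat y_i|<1$. On it, (7) with $\rho=1$ gives $|y_i|\le R$, where $R$ is independent of $\varepsilon$ and $D$. Let $F$ be the corresponding constant in Assumption 1.

**Scaled dynamics.** For one follower, put $\eta_k=L^{2-k}x_k$ for $2\le k\le n$, $\mu=L^{1-n}u$ and $\chi=(\eta,\hat\eta)$. Use the time variable $ds=L\,dt$, in which each period has length $h$. Between ticks,

$$\chi'=\Phi_0\chi+\bar e\mu+(d,0),\qquad \Phi_0=\begin{bmatrix}A&0\\ qe_1^T&A-qe_1^T\end{bmatrix},\qquad \bar e=\begin{bmatrix}e_n\\ e_n\end{bmatrix}.$$

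Here $d_1=f_1+\xi_1-\dot{\hat y}$, and $d_k=L^{1-k}(f_k+\xi_k)$ for $k\ge2$. Since $L\ge1/\delta\ge1$,

$$|d_1|\le F+D+M,\qquad |d_k|\le\delta\big[F(1+|\eta_2|+\dots+|\eta_k|)+D\big].$$

The matrix $\Phi=\Phi_0+\bar e\,[0\ \ K]$ is Hurwitz, as one sees in the coordinates $(\eta,\eta-\hat\eta)$. In the norm defined by a quadratic Lyapunov function for $\Phi$, there is $\gamma>0$ with $\|I+h\Phi\|\le1-\gamma h$ for all small $h$. Also $\|(d,0)\|\le C_1(D+\delta\|\chi\|)$, with $C_1$ independent of $\varepsilon$ and $D$. Take $\varepsilon_0$ so small that $C_1\delta\le h$, and put

$$S=\max\{1,\|\chi(0)\|,C_1D/h\}\le CD.$$

**Boundedness.** We claim that $\|\chi\|\le S$ at all ticks and $\|\chi\|\le2S$ at all times. Below, $C_0$ denotes constants depending only on $n,K,q,B$.

Suppose the claim holds up to $\tau_j$. In period $j$ we have $|\mu|\le B\Lambda_j\le C_0S$. As long as $\|\chi\|\le2S$, we also have $\|(d,0)\|\le3hS$ and $\|\chi'\|\le C_0S$. For small $h$, it follows that

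$$\|\chi-\chi(\tau_j)\|\le C_0hS<S$$

throughout the period. The mean of $\mu$ is $K\hat\eta(\tau_j)$, so integration gives

$$\|\chi(\tau_{j+1}^-)-(I+h\Phi)\chi(\tau_j)\|\le C_0h^2S.$$

A gain update changes $\chi$ by at most $C_0h^2S$. Thus

$$\|\chi(\tau_{j+1})\|\le(1-\gamma h+C_0h^2)S\le S$$

for small $h$. This fixes $h$ and proves the claim.

It follows that $\Lambda_j\le CD$. Induction in (6) gives

$$L_j\le2\Lambda_j/\delta\le CD/\varepsilon. \tag{8}$$

Hence the ticks do not accumulate and the states are bounded. Moreover, $|y-\hat y|=|\eta_1|/L\le CD\delta\le1/2$ for small $\varepsilon_0$. The maximal interval is therefore $[0,\infty)$, and (i) follows from $|u|\le BU_j$.

**Tracking.** By (8), the gain changes finitely often. After its last change, (6) gives $|\eta_1|\le\delta L$, that is, $|y-\hat y|\le\delta$. Once this holds for all followers, (7) with $\rho=\delta$ gives $W\le(1+\|H\|_\infty)\delta$ after a finite time. Then $|y_i-y_r|\le\Gamma\delta=\varepsilon$.

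**Inter-event times.** Set $\Lambda_{-1}=1$ and $U_{-1}=U_0$. The upward walk of period $j$ starts at or below $-2U_{j-1}$, and $U_j/U_{j-1}\le2^{n-1}\Lambda_j/\Lambda_{j-1}$. Lemma 1(b),(c) gives $Q_j\le C(\Lambda_j/\Lambda_{j-1})\ell(U_j)$. By (6) and (8), $L_j\le4\Lambda_{j-1}/\delta$. Each value is therefore held for at least

$$\frac h{(B+2)L_jQ_j}\ \ge\ \frac{\delta}{C\Lambda_j\ell(U_j)}\ \ge\ \frac1{C\Psi(\varepsilon,D)},$$

where $C$ is enlarged as needed. ∎

## IV. Optimal Triggering Rates

Fix one follower. The function $g=\dot y_r-f_1(y_r)$ is bounded and Lipschitz. Introduce

$$s=\frac{Dt}\varepsilon,\qquad E=\frac{y-y_r}\varepsilon,\qquad P_2=\frac{x_2-g}D,\qquad P_k=\frac{\varepsilon^{k-2}x_k}{D^{k-1}}\quad(3\le k\le n+1). \tag{9}$$

Put $Z_1=1$ and $Z_k=1+|P_2|+\dots+|P_k|$. Primes now denote derivatives in this time $s$. For $\varepsilon\le1$ and $|E|\le2$, Assumptions 1 and 2 give

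$$E'=P_2+\xi_1/D+\rho_1,\qquad P_k'=P_{k+1}+\rho_k\quad(2\le k\le n),\qquad|\rho_k|\le C\varepsilon Z_k, \tag{10}$$

where $C$ depends only on the plant and the leader.

### A. A lower bound for every trigger

**Theorem 2.** Under Assumptions 1 and 2, there are $c>0$, depending only on $n$, and $\varepsilon_0>0$, independent of $D$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $\xi_1=D\sin(Dt/(2\varepsilon))$. Let $u$ be any piecewise constant input for which $|y-y_r|\le\varepsilon$ after a finite time. Then, as $T\to\infty$, the input alternates between values $\ge U$ and $\le-U$ at least $DT/(2\pi\varepsilon)-O(1)$ times on $[0,T]$, where $U=cD^n/\varepsilon^{n-1}$.

*Proof.* We show that for $k=2,\dots,n+1$ there are $c_k\in(0,1]$, depending only on $k$, and a strictly increasing sequence $s_j^k\in(2\pi j,2\pi(j+k-1))$, defined for large $j$, such that

$$(-1)^{j+k-1}P_k(s_j^k)\ge c_kZ_{k-1}(s_j^k). \tag{11}$$

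On $[2\pi j,2\pi(j+1)]$, the integral of $\xi_1/D=\sin(s/2)$ is $4(-1)^j$. For large $j$, the error $E$ changes by at most $2$. For small $\varepsilon$, the integral of $|\rho_1|$ is at most $1$. Thus $(-1)^{j+1}\int P_2\ge1$, which proves (11) for $k=2$ with $c_2=1/(2\pi)$.

Assume (11) for some $k\le n$. The interval $[s_j^k,s_{j+1}^k]$ has length at most $T_k=2\pi k$. By symmetry, suppose $P_k(s_j^k)>0$. There is a subinterval $[a,b]$ on which $P_k/Z_{k-1}$ passes from $c_k$ to $-c_k$ without leaving $[-c_k,c_k]$.

On this subinterval $Z_k\le2Z_{k-1}$. For small $\varepsilon$, (10) gives $Z_{k-1}'\le2Z_k\le4Z_{k-1}$. Hence $Z_k\le2e^{4T_k}Z_{k-1}(a)$ on $[a,b]$. Since $P_k$ falls by at least $c_kZ_{k-1}(a)$, on a set of positive measure we have

$$P_k'\le-\frac{c_kZ_{k-1}(a)}{T_k}\le-2c_{k+1}Z_k,\qquad c_{k+1}:=\frac{c_ke^{-4T_k}}{4T_k}.$$

If $C\varepsilon\le c_{k+1}$, then (10) gives $P_{k+1}\le-c_{k+1}Z_k$ at some point of $(a,b)$. Take this point as $s_j^{k+1}$, which completes the induction.

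The case $k=n+1$ proves the theorem, because $Z_n\ge1$ and $P_{n+1}=\varepsilon^{n-1}u/D^n$. ∎

Thus every zero-order-hold scheme needs at least $D/(2\pi\varepsilon)$ updates per unit time in the worst case. The input amplitude in Theorem 1(i) also has the optimal order.

### B. Fixed, relative and switched thresholds

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix a threshold (3). There are $c,C,\varepsilon_0>0$ such that the following holds whenever $D\ge1$ and $D\varepsilon\le\varepsilon_0$. If $0\le\Delta<2$, then

$$c\,\Psi(\varepsilon,D)\le\nu^*(\varepsilon,D)\le C\,\Psi(\varepsilon,D).$$

If $\Delta\ge2$, no admissible controller exists.

*Proof.* The upper bound is Theorem 1 for one follower linked to the leader. Each alternation in Theorem 2 is a reversal, so Lemma 1(a) gives the lower bound.

If $\Delta\ge2$, every step from $|r|\ge G$ increases $|r|$ by at least $m$. For small $\varepsilon$, Theorem 2 forces $|u|\ge G$ at some time and infinitely many later events. The input is therefore unbounded. ∎

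This proves Table I. The lower bounds extend in two directions. First, Lemma 1(a) uses only upper bounds on step lengths, so they also apply to dynamic thresholds that never exceed $\theta(|u|)$. Second, Theorem 2 does not involve $\theta$. A fixed threshold $m$ therefore costs at least $cD^{n+1}/(m\varepsilon^n)$ even if $m$ is retuned with $\varepsilon$. To reach the order $D/\varepsilon$, it would have to grow at least like $D^n/\varepsilon^{n-1}$.

### C. The exact rate for second-order followers

**Theorem 4.** Let Assumptions 1 and 2 hold with $n=2$. Fix $D$ and a threshold (3) with $0<\Delta<1$. Then

$$\nu^*(\varepsilon,D)=\Big(\frac23+o(1)\Big)\,\kappa(\Delta)\,\frac D\varepsilon\,\ln\frac1\varepsilon\qquad\text{as }\varepsilon\to0.$$

The leading term does not depend on the nonlinearities, on $m$, or on the threshold below $G$. In particular, the relative and switched strategies of [5] are asymptotically equally efficient.

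*Proof.* Define the decreasing functions $\alpha,\beta$ on $\mathbb R$ and the concave function $\varphi$ on $[-1,1]$ by

$$\alpha(v)=-1+\tfrac14(1-v)^3,\qquad\beta(v)=-\alpha(-v),\qquad\varphi(E)=\tfrac38\big(4(1+E)\big)^{2/3}.$$

Then $0\le\varphi\le3/2$, and for $|v|<1$,

$$\beta(v)-\alpha(v)=\tfrac32(1-v^2),\qquad\varphi(\alpha(v))=\tfrac38(1-v)^2,\qquad\frac{d\varphi}{dE}(\alpha(v))=\frac1{1-v}. \tag{12}$$

Fix a small $\lambda>0$ and put $\sigma=1/\ln(1/\varepsilon)$. We use (9) with $(\varepsilon,D)$ replaced by nearby values $(\tilde\varepsilon,\tilde D)$. Write $V=P_2$, $\mu=P_3$ and $\zeta=\xi_1/\tilde D$. For $|E|\le2$,

$$E'=V+\zeta+O(\varepsilon),\qquad V'=\mu+O(\varepsilon)(1+|V|). \tag{13}$$

Implied constants may depend on $\lambda$ and $D$. We let $\varepsilon\to0$ first and $\lambda\to0$ afterwards.

**Lower bound.** Take $\tilde\varepsilon=(1+\lambda)\varepsilon$ and $\tilde D=D/(1+\lambda)$. The values $\zeta=\pm(1+\lambda)$ are then allowed, and an admissible controller eventually keeps $|E|<1$.

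Given such a controller, set $\xi_2=0$ and build $\zeta$ in alternating positive and negative rounds. A positive round uses $\zeta=-(1+\lambda)$ until the first time that $E\ge\alpha(V)$, and $\zeta=1+\lambda$ afterwards. It ends as soon as $\mu\le-\sigma$ or four time units have passed. A negative round is the mirror image under a sign change of $(E,V,\mu,\zeta)$.

By causality, this defines $\zeta$ recursively: extend its current value, find the next switching time, and change $\zeta$ only after that time. Any two consecutive rounds contain a time-out or an event. If the rounds accumulated at a finite time, extending $\zeta$ by zero would give a continuous command with accumulating events, which is impossible.

Consider a positive round that starts after $|E|<1$ has become permanent. Shift time so that it occupies $[0,T]$. We claim that

$$T\le\tfrac32+\varphi(E(0))-\varphi(-E(T)). \tag{14}$$

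Let $s_1\le T$ be the end of the first stage, and write $E=\alpha(v)$ with $|v|<1$. Before $s_1$ we have $V<v$, so $E'\le v-1$ for small $\varepsilon$. By (12), $\varphi(E)$ decreases at rate at least one. Hence

$$s_1\le\varphi(E(0))-\varphi(E(s_1)). \tag{15}$$

Write $E(s_1)=\alpha(v_1)$. If $s_1<T$, then $V(s_1)\ge v_1$. During the round $\mu>-\sigma$, so $V'\ge-2\sigma$ whenever $|V|\le2$. Since $T\le4$, we obtain $V\ge v_1-8\sigma$ on $[s_1,T]$. For small $\varepsilon$ this gives $E'\ge1+v_1$ there. Consequently,

$$T-s_1+\varphi(-E(T))\le\frac{E(T)-\alpha(v_1)}{1+v_1}+\varphi(-E(T)),$$

and this inequality is trivial if $s_1=T$. The right side is concave in $E(T)$. By (12), it is largest at $E(T)=\beta(v_1)$, where it equals

$$\tfrac32(1-v_1)+\tfrac38(1+v_1)^2=\tfrac32+\varphi(E(s_1)).$$

Adding (15) proves (14).

In particular $T\le3$, so the round does not time out. Negative rounds satisfy (14) with $E$ replaced by $-E$. The $\varphi$ terms therefore telescope, and $k$ consecutive rounds last at most $3(k+1)/2$. From some point on, each round contains a reversal at level $\sigma\tilde D^2/\tilde\varepsilon$. Lemma 1(a) yields

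$$\nu(u)\ge\frac23\,\frac{D}{(1+\lambda)^2\varepsilon}\,\big(\kappa(\Delta)-o(1)\big)\ln\frac1\varepsilon, \tag{16}$$

uniformly over admissible controllers.

**Upper bound: the desired velocity.** Let $1/\lambda$ be an integer larger than $4$. Take $\tilde\varepsilon=\varepsilon$ and $\tilde D=D/(1-4\lambda)$, so that $|\zeta|\le1-4\lambda$. Call the input *idle* if $(1-\Delta)\sigma/2\le|\mu|\le\sigma$.

First run the controller of Theorem 1, with accuracy $\varepsilon/2$, until $|E|\le1/2$. Then apply one high, short pulse of area $-V$ and walk back to an idle value. Walks can be executed arbitrarily fast, so by (13) we can arrange that $|E|\le3/4$ and $|V|\le\lambda/2$ afterwards. This start-up takes finitely many events.

From then on, maintain a desired velocity $v\in\lambda\mathbb Z\cap[-1,1]$, initially zero, by two rules:

- If $v<1$ and $E$ reaches $\alpha(v+\lambda)$, increase $v$ by $\lambda$.
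- If $v>-1$ and $E$ reaches $\beta(v-\lambda)$, decrease $v$ by $\lambda$.

The input constructed below ensures that

$$|V-v|\le3\lambda. \tag{17}$$

While (17) holds, (13) gives $|E'-v|\le1$. Thus $E$ cannot decrease when $v=1$ or increase when $v=-1$, and the rules keep $|E|\le1$. Between changes of $v$, the error moves by at least $\lambda^3/4$ at speed at most $2$. The changes are therefore at least $\lambda^3/8$ apart.

Consider a maximal run of increases from $v_0$ to $v_1$, timed from its first increase to the next decrease. At an intermediate value $v$, the error must fall from $\alpha(v)$ to $\alpha(v+\lambda)$. This takes at least

$$\frac{\alpha(v)-\alpha(v+\lambda)}{1-v}\ge\tfrac34\lambda(1-v-\lambda).$$

The sum of these times is at least $\int_{v_0}^{v_1}\frac34(1-v)\,dv-3\lambda$. At $v_1$, the error must rise from $\alpha(v_1)$ past $\beta(v_1)$ at speed at most $1+v_1$, which takes at least $\frac32(1-v_1)$. The run thus lasts at least

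$$\tfrac32-3\lambda+\tfrac38(1-v_0)^2-\tfrac38(1+v_1)^2.$$

By symmetry, the next run, from $v_1$ down to $v_2$, lasts at least

$$\tfrac32-3\lambda+\tfrac38(1+v_1)^2-\tfrac38(1-v_2)^2.$$

These bounds telescope. Hence $v$ changes direction at a long-run rate of at most $(3/2-3\lambda)^{-1}$.

**Upper bound: the input.** Put $h_1=\lambda^3/16$. At the times $jh_1$, evaluate $\omega_j=v-V$. If $|\omega_j|\le\lambda/2$, leave the input unchanged. Otherwise apply a pulse:

1. Walk in the direction of $\omega_j$ until $\mu\operatorname{sign}\omega_j\ge8\lambda/h_1$.
2. Hold this value for the time $|\omega_j/\mu|$.
3. Walk back until $|\mu|\le\sigma$.

Execute the two walks in total time $\sigma$. Throughout the pulse, $\mu=O(1)$. For small $\varepsilon$, each step of the return walk multiplies $\mu$ by a factor in $[(1-\Delta)/2,\,1-\Delta]$. The pulse therefore ends at an idle value with the sign of $\omega_j$.

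If $|\omega_j|\le2\lambda$, the pulse fits into one period. It changes $V$ by $\omega_j$, monotonically up to an error $O(\sigma)$. An idle period changes $V$ by $O(\sigma)$. While (17) holds, $v$ changes at most once per period. Induction and continuation now give $|\omega_j|\le3\lambda/2+O(\sigma)\le2\lambda$, and $|V-v|\le5\lambda/2+O(\sigma)<3\lambda$ at all times. This proves (17), so the controller is admissible.

It remains to count events. For consecutive pulses at indices $j'<j$,

$$\omega_j=v(jh_1)-v(j'h_1)+O\big(\sigma(j-j')\big).$$

Call the pulse at $j$ *regular* if the last term has modulus at most $\lambda/2$. Every other pulse follows a gap of order at least $1/\sigma$, so those pulses occur at rate $O(\sigma)$.

For a regular pulse, $|\omega_j|>\lambda/2$ implies that some change of $v$ in $(j'h_1,jh_1]$ has the sign of $\omega_j$. The signs of the regular pulses thus form a subsequence of the signs of the changes of $v$. Each other pulse adds at most two sign changes. Hence the input changes sign at rate at most $(3/2-3\lambda)^{-1}+O(\sigma)$.

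A pulse that preserves the sign takes $O(\ln(1/\sigma))=O(\ln\ln(1/\varepsilon))$ events. By Lemma 1(b), a sign change adds at most $\kappa(\Delta)\ln(1/\varepsilon)+O(1)$ events. There are at most $1/h_1$ pulses per unit of $s$. In the original time, therefore,

$$\nu(u)\le\frac D{(1-4\lambda)\varepsilon}\Big(\frac{\kappa(\Delta)}{3/2-3\lambda}+o(1)\Big)\ln\frac1\varepsilon, \tag{18}$$

uniformly in $\xi$. Letting $\varepsilon\to0$ and then $\lambda\to0$ in (16) and (18) proves the theorem. ∎

## V. Illustrative Example

The simulation in [5] uses the fixed threshold $2.5$, the relative threshold $0.245|u|+2$, and a switch from the first to the second at $|u|=6$. Table II counts the steps of the decreasing walk from $U$ to the first value at or below $-U$. It also includes the threshold $1.5|u|+2$, for which the walk is

$$U\ \mapsto\ -(0.5U+2)\ \mapsto\ -(1.25U+7).$$

**Table II.** Events in one monotone reversal.

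| $U$ | Fixed | Switched | Relative | $\Delta=1.5$ |
|---|---|---|---|---|
| $10^2$ | 80 | 22 | 21 | 2 |
| $10^3$ | 800 | 40 | 40 | 2 |
| $10^4$ | 8000 | 58 | 58 | 2 |

Now take any second-order follower satisfying Assumptions 1 and 2. By Theorem 3, the fixed threshold costs of order $D^3/\varepsilon^2$ updates per unit time. Since $\kappa(0.245)\approx8.12$, Theorem 4 gives a leading term of about $5.41\,(D/\varepsilon)\ln(1/\varepsilon)$ for both the relative and the switched threshold. With $\Delta=1.5$, the controller of Section III needs only $O(D/\varepsilon)$ updates per unit time.

## VI. Conclusion

For strict-feedback MASs satisfying Assumptions 1–3, the slope of the threshold at large inputs determines the order of the optimal worst-case triggering rate. Fixed thresholds lose a polynomial factor in $1/\varepsilon$, and customary relative thresholds lose a logarithmic factor. Among thresholds of the form (3), exactly those with $1<\Delta<2$ attain the best order available to any zero-order-hold scheme.

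These results count controller-to-actuator updates and assume exact measurements. The proposed controller keeps modulating when the perturbation is absent, and its constants have not been optimized. The worst perturbations oscillate faster as $\varepsilon$ decreases, so classes with bounded derivatives may have smaller rates. Those rates, and the exact constant for $n\ge3$, are not determined here.
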